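\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[Matching bounds and exact asymptotics for TVD]{Matching bounds and exact asymptotics for TVD between centered elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the total variation distance (TVD)
\[
\TV(\mu_1,\mu_2)=\sup_{B\in\mathcal B(\R^n)}|\mu_1(B)-\mu_2(B)|
\]
between centered elliptical distributions with densities. We first determine it up to absolute constants, for arbitrary generators and scale matrices. We then turn to the Student distribution with $\nu$ degrees of freedom and the normal distribution with covariance $D$. Their distance is of order $\min\{1,\|\ln D\|_F+n/\nu\}$, and an explicit formula gives it with relative error $O(\sqrt{\ln n/n})$, uniformly in $\nu$ and $D$. For fixed $\nu$ and eigenvalues in a fixed interval the distance tends to one, and we find the exact asymptotics of its complement. These results improve the TVD bounds of Ievlev and Shashkov~\cite{IS}.
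\end{abstract}

\maketitle

\section{Introduction}

The total variation distance (TVD) between two statistical models is used in two ways. When it is (a)~small, it bounds the error made by replacing one model with the other, for instance a heavy-tailed model with a Gaussian one. When it is (b)~close to one, the quantity of interest is its complement, which is the least possible sum of the two error probabilities of a test between the models. In both cases an estimate is informative only if its \emph{relative} error is under control, and in high dimension this control should not deteriorate with $n$.
\smallskip

For centered Gaussian laws, Devroye, Mehrabian and Reddad~\cite{DMR} found the TVD up to absolute constants. See~\cite{BU} for an earlier local result, \cite{BP} for sharper inequalities and~\cite{BFS} for an algorithm with prescribed relative error. Product measures are treated in~\cite{AKVZ}, but non-Gaussian elliptical laws are not products. The distance between Student and normal laws was bounded sharply in dimension one by Pinelis~\cite{Pinelis}. For equal covariances in dimension $n$, Ouimet~\cite{Ouimet} obtained the upper bound $Cn^{3/2}/\nu$ as $\nu\to\infty$.
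\smallskip

The closest work is that of Ievlev and Shashkov~\cite{IS}. They bound the TVD between elliptical laws with decreasing generators by replacing the eigenvalues $d_i$ in a quadratic form with bounds $d_-\le d_i\le d_+$. Their main result~\cite[Theorem~1]{IS} evaluates these bounds for the Student and normal laws when $n$ exceeds a threshold. The replacement is costly. For fixed $\nu$ and $d_\pm$, the lower bound is available only if $\sum_i\ln(d_i/d_-)\le\ln n+O(1)$, and the upper bound can underestimate $1-\TV$ by an exponential factor (Remark~\ref{rem:compare}).
\smallskip

In this paper we separate the shape of the scale matrix from its determinant and obtain the following results.
\begin{itemize}
\item If one of the two laws is a scale mixture of normals, then, with relative error at most $\sqrt{32/n}$, the problem splits into a Gaussian one and an independent one-dimensional one (Theorem~\ref{thm:split}).
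\item For \emph{any} two generators, we determine the TVD up to absolute constants (Theorem~\ref{thm:order}). This extends the same-mean theorem of~\cite{DMR} to all centered elliptical laws with densities.
\item For the Student and normal laws we give the order of the TVD, and its value with relative error $O(\sqrt{\ln n/n})$, with no condition on $\nu$ or on the eigenvalues (Theorem~\ref{thm:main}).
\item For fixed $\nu$ and $d_\pm$, which is the high-dimensional setting of~\cite{IS}, we give $1-\TV$ with relative error $O(n^{-1/2}\ln^{3/2}n)$, even when it is exponentially small (Theorem~\ref{thm:overlap}).
\end{itemize}
The constants in Theorem~\ref{thm:split} are explicit. We have not computed those in the other theorems.
\smallskip

Several ingredients are classical. The direction of an elliptical vector has the angular central Gaussian law whatever the generator is~\cite{Tyler}. Normalizing by the determinant is known to make shape and scale orthogonal parameters~\cite{Paindaveine}. The exponential tilting in the proof of Theorem~\ref{thm:overlap} goes back to Chernoff~\cite{Chernoff} and to Bahadur and Ranga Rao~\cite{BR}.
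\bigskip

\textbf{Brief organization of the paper.} General elliptical laws are treated in Section~\ref{sec:ell}, and the Student and normal laws in Section~\ref{sec:student}. Short proofs follow their statements, and the others are collected in the Appendix.
\bigskip

\textbf{Notation.} We assume $n\ge2$ and use the following conventions:
\begin{itemize}
\item $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$; constants are absolute unless stated otherwise;
\item laws are identified with their densities, so that $\TV(p,q)=\frac12\|p-q\|_1=1-\int\min(p,q)$;
\item $\sigma$ is the uniform probability on the unit sphere of $\R^n$, and $\theta\sim\sigma$;
\item $\varphi$ is the standard normal density, $Z=(Z_1,\dots,Z_n)\sim\No(0,I)$, and $\chi^2_k$ is a chi-square variable with $k>0$ degrees of freedom;
\item $J(q)=\int (q')^2/q$ is the Fisher information of a locally absolutely continuous density $q$ on $\R$, and $\|\cdot\|_F$ is the Frobenius norm.
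\end{itemize}

\section{Matching bounds on TVD between two elliptical distributions}\label{sec:ell}

Write $\El(g,\Sigma)$ for the law with density $(\det\Sigma)^{-1/2}g(x^\top\Sigma^{-1}x)$. After a linear change of variables (cf.~\cite[Lemma~1]{IS}), the distance between $\El(g_1,\Sigma_1)$ and $\El(g_2,\Sigma_2)$ becomes
\[
\Delta=\TV\big(\El(g_1,I),\El(g_2,D)\big),\qquad D=\diag(d_1,\dots,d_n),
\]
where $d_i>0$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Put
\[
\bar d=(\det D)^{1/n},\qquad \lambda_i=d_i/\bar d,\qquad \Lambda=\diag(\lambda_i),\qquad \delta=\Big(\sum_{i=1}^n\ln^2\lambda_i\Big)^{1/2}.
\]
Let $p_1$ and $p_2$ be the densities of $\ln|x|^2$ under $\El(g_1,I)$ and $\El(g_2,\bar dI)$. We shall compare $\Delta$ with the radial distance and the Gaussian shape distance
\[
\rho=\TV(p_1,p_2)=\TV\big(\El(g_1,I),\El(g_2,\bar dI)\big),\qquad G=\TV\big(\No(0,I),\No(0,\Lambda)\big).
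\]
The first is a one-dimensional integral. By~\cite[Theorem~1.1]{DMR}, the second lies between $\frac1{100}$ and $\frac32$ times $\min\{1,\|\Lambda-I\|_F\}$. Hence
\begin{equation}\label{eq:DMR}
G\asymp\min\{1,\delta\}.
\end{equation}

In the coordinates $x=e^{t/2}\theta$, Lebesgue measure is a multiple of $e^{nt/2}\,dt\,\sigma(d\theta)$. With respect to $dt\,\sigma(d\theta)$, the laws $\El(g_1,I)$ and $\El(g_2,D)$ therefore have densities
\begin{equation}\label{eq:polar}
p_1(t)\quad\text{and}\quad W\,p_2(t+H),\qquad\text{where}\quad H=\ln(\theta^\top\Lambda^{-1}\theta),\quad W=e^{-nH/2}.
\end{equation}
The distance between their angular marginals is $\tau=\frac12\E|W-1|$. It depends only on $\Lambda$, so
\begin{equation}\label{eq:tau}
\tau\le\min\{\Delta,G\}.
\end{equation}
Radius and direction in~\eqref{eq:polar} interact only through the shift $H$. The next lemma bounds the cost of removing it.

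\begin{lemma}\label{lem:shift}
Let $P(t,z)$, $Q(z)$ and $q(t)$ be probability densities, where $t\in\R$ and the variable $z$ may be absent. If $J(q)<\infty$, then
\[
\Big|\E\iint\min\{P,\,Wq(t+H)Q\}\,dt\,dz-\E\iint\min\{P,\,Wq(t)Q\}\,dt\,dz\Big|\le\frac{4\sqrt{J(q)}}{n}\,\tau .
\]
\end{lemma}

\begin{proof}
Fix $\theta$. The function $u\mapsto\min\{P,Wq(t+u)Q\}$ is locally absolutely continuous. Almost everywhere, the modulus of its derivative is at most
\[
WQ\,|q'(t+u)|\,\mathbf 1\{Wq(t+u)Q\le P\}\le\sqrt{P}\,\sqrt{WQ}\,\frac{|q'(t+u)|}{\sqrt{q(t+u)}},
\]
with $0/0=0$. By the Cauchy--Schwarz inequality, the integral of this bound over $(t,z)$ is at most $\sqrt{WJ(q)}$. Integrating over $u$ between $0$ and $H$, we see that the two double integrals differ by at most
\[
|H|\sqrt{WJ(q)}=\frac{2\sqrt{J(q)}}n\,\sqrt W\,|\ln W|\le\frac{2\sqrt{J(q)}}n\,|W-1|.
\]
The last step is the inequality $|x|\le2|\sinh(x/2)|$. Now take expectations.
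\end{proof}

\begin{theorem}\label{thm:split}
Let $\varepsilon_n=\sqrt{8/n}$ and $\Delta_\otimes=\TV\big(\No(0,I)\otimes p_1,\ \No(0,\Lambda)\otimes p_2\big)$. The generator $g_1$ and the matrix $D$ are arbitrary.
\begin{enumerate}
\item If $J(p_2)<\infty$, then
\[
|\Delta-\Delta_\otimes|\le\Big(\varepsilon_n+\frac{4\sqrt{J(p_2)}}n\Big)\min\{\Delta,G\}.
\]
\item If $\El(g_2,D)$ is normal or a scale mixture of normals, then $|\Delta-\Delta_\otimes|\le2\varepsilon_n\min\{\Delta,G\}$ and
\begin{equation}\label{eq:explicit}
\frac{\max\{\rho,G\}}{1+\varepsilon_n}\le\Delta\le\rho+(1+\varepsilon_n)G.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta'=\TV(\sigma\otimes p_1,(W\sigma)\otimes p_2)$. Lemma~\ref{lem:shift} with $P=p_1$ and $q=p_2$ gives
\[
|\Delta-\Delta'|\le4\sqrt{J(p_2)}\,\tau/n.
\]
Next let $q$ be the density of $\ln\chi_n^2$. Its score is $(n-\chi^2_n)/2$, so $J(q)=n/2$. Write the Gaussian factors of $\Delta_\otimes$ in the form~\eqref{eq:polar}. The two product laws then have densities $q(t)p_1(z)$ and $Wq(t+H)p_2(z)$. Once the shift is removed, the common factor $q(t)$ integrates out, and the lemma yields $|\Delta_\otimes-\Delta'|\le\varepsilon_n\tau$. Together with~\eqref{eq:tau}, this proves the first claim. The same argument without $z$ gives
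\begin{equation}\label{eq:tauG}
\tau\le G\le(1+\varepsilon_n)\tau\le3\tau.
\end{equation}

For a scale mixture, $p_2$ is a mixture of translates of $q$, so $J(p_2)\le n/2$ by the Cauchy--Schwarz inequality. This gives the bound on $|\Delta-\Delta_\otimes|$, and also $|\Delta-\Delta'|\le\varepsilon_n\tau$. Since $\rho\le\Delta'\le\rho+\tau$, the bounds~\eqref{eq:explicit} follow from~\eqref{eq:tau} and~\eqref{eq:tauG}.
\end{proof}

The two sides of~\eqref{eq:explicit} differ by a factor of at most $(1+\varepsilon_n)(2+\varepsilon_n)\le12$. For generators with no regularity, one more one-dimensional quantity is needed:
\[
\omega(\eta)=\sup_{|h|\le\eta}\TV\big(p_2,p_2(\cdot+h)\big)=\sup_{|h|\le\eta}\TV\big(\El(g_2,I),\El(g_2,e^hI)\big).
\]

\begin{theorem}\label{thm:order}
For all $n\ge2$, all generators $g_1,g_2$ and all $D$,
\[
\Delta\asymp\min\big\{1,\ \rho+\delta+\omega(\delta/n)\big\}.
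\]
If at least one of the generators is nonincreasing, then $\Delta\asymp\min\{1,\rho+\delta\}$.
\end{theorem}

\begin{remark}
The third term cannot be dropped in general. Take $g_1=g_2$ and $\bar d=1$, and let $p_2$ be supported on an interval shorter than $\delta/n$. Then $\rho=0$ and $\omega(\delta/n)=1$, however small $\delta>0$ is.
\end{remark}

\section{Multivariate Student distribution against multivariate normal distribution}\label{sec:student}

From now on
\[
g_1(t)=\frac{\Gamma((\nu+n)/2)}{\Gamma(\nu/2)(\nu\pi)^{n/2}}\Big(1+\frac t\nu\Big)^{-(\nu+n)/2},\qquad g_2(t)=\frac{e^{-t/2}}{(2\pi)^{n/2}}.
\]
The second part of Theorem~\ref{thm:split} applies to this pair for all $n$, $\nu$ and $D$. We now express $\Delta$ directly through the parameters.

\subsection{Total variation distance}
Define
\[
m=\sqrt{n/2}\,\ln\bar d,\qquad r=n/\nu,\qquad
T=\TV\big(\No(0,I)\otimes\No(0,1+r),\ \No(0,\Lambda)\otimes\No(m,1)\big).
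\]
Let $\gamma_1,\gamma_2$ be the densities of $\No(0,I),\No(0,\Lambda)$. For $0\le\operatorname{Re}z\le1$ put
\[
M(z)=\int\gamma_1^z\gamma_2^{1-z}=\prod_{i=1}^n(1-z+z\lambda_i)^{-1/2},
\]
with principal branches. The Fourier identity $\min(1,x)=\frac1{2\pi}\int_\R x^{1/2+iu}(\frac14+u^2)^{-1}du$ shows that $T$ is a single integral of an elementary function. Namely, with $z=\frac12+iu$,
\begin{equation}\label{eq:T}
T=1-\frac1{2\pi}\int_\R M(z)\,\frac{(1+r)^{(1-z)/2}}{\sqrt{1+(1-z)r}}\exp\Big(-\frac{z(1-z)m^2}{2(1+(1-z)r)}\Big)\frac{du}{\frac14+u^2}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $n\ge2$, $\nu>0$ and $d_1,\dots,d_n>0$, the following hold with absolute constants.
\begin{enumerate}
\item $\displaystyle \Delta\asymp\min\Big\{1,\ \Big(\sum_{i=1}^n\ln^2d_i\Big)^{1/2}+\frac n\nu\Big\}$.
\item $\displaystyle \Big(1-C\sqrt{\frac{\ln n}n}\Big)T\le\Delta\le\Big(1+C\sqrt{\frac{\ln n}n}\Big)T$.
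\end{enumerate}
\end{theorem}

When all eigenvalues are close to each other, only three parameters remain in the limit.

\begin{corollary}
Let $n\to\infty$, $\max_i|\ln\lambda_i|\to0$ and $(\delta,m,r)\to(\delta_0,m_0,r_0)\in\R^3$. Then
\[
\Delta\to\TV\big(\No(0,1)\otimes\No(0,1+r_0),\ \No(\delta_0/\sqrt2,1)\otimes\No(m_0,1)\big).
\]
\end{corollary}

\begin{proof}
Since $\sum_i\ln\lambda_i=0$, Taylor's formula gives $M(z)\to\exp(-z(1-z)\delta_0^2/4)$. This limit is the analogue of $M$ for the pair $\No(0,1)$, $\No(\delta_0/\sqrt2,1)$. The integrand in~\eqref{eq:T} has modulus at most $(\frac14+u^2)^{-1}$, so dominated convergence and Theorem~\ref{thm:main} give the claim.
\end{proof}

\subsection{Complement of the total variation distance}
If $\nu$ is fixed, then $\Delta\to1$, and we need a relative estimate of $1-\Delta$. Put
\[
p_0=\frac1{\Gamma(\nu/2)}\Big(\frac\nu{2\bar d}\Big)^{\nu/2}e^{-\nu/(2\bar d)},\qquad y=\ln\frac n{4\pi p_0^2}.
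\]

\begin{theorem}\label{thm:overlap}
Fix $\nu>0$ and $0<d_-\le d_+$. As $n\to\infty$, uniformly in $d_1,\dots,d_n\in[d_-,d_+]$,
\[
1-\Delta=\Big(1+O\Big(\frac{\ln^{3/2}n}{\sqrt n}\Big)\Big)\,\PP\Big\{\chi_3^2+\sum_{i=1}^n(1-\lambda_i)Z_i^2>y\Big\},
\]
where $\chi^2_3$ is independent of $Z$. The implied constant depends only on $\nu$ and $d_\pm$.
\end{theorem}

Let $s$ be the minimizer of $M$ on $[0,1]$, with $s=1/2$ if $\Lambda=I$, and set
\[
M_*=M(s),\qquad\beta_i=\frac{\lambda_i-1}{1-s+s\lambda_i},\qquad B=\Big(\sum_{i=1}^n\beta_i^2\Big)^{1/2}.
\]

\begin{corollary}\label{cor:closed}
In the setting of Theorem~\ref{thm:overlap}, if $\delta=0$, then $1-\Delta\sim p_0\sqrt{8\ln n/n}$. If $\delta/\ln n\to\infty$, then
\[
1-\Delta\sim\frac{1}{\sqrt\pi\,s(1-s)^{3/2}B}\Big(\frac{4\pi p_0^2}n\Big)^{s/2}\prod_{i=1}^n(1-s+s\lambda_i)^{-1/2}.
\]
\end{corollary}

\begin{remark}\label{rem:compare}
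Let us compare this with~\cite[Theorem~1]{IS} for fixed $\nu$ and $d_\pm$. By Stirling's formula (cf.~\cite[Remark~3]{IS}), the hypothesis of its lower bound forces $(\bar d/d_-)^{n/2}=O(\sqrt n)$. Suppose that $\bar d$ stays away from both $d_-$ and $d_+$, as it does for evenly spread eigenvalues. For large $n$ that theorem then gives no lower bound on $\Delta$, and its upper bound reads
\[
1-\Delta\ge\PP\big\{g_2(|Z|^2)\le\bar d^{\,n/2}g_1(d_+|Z|^2)\big\}.
\]
The right side is at most $\bar d^{\,n/2}\int g_1(d_+|x|^2)\,dx=(d_+/\bar d)^{-n/2}$. On the other hand, Theorem~\ref{thm:overlap} and~\eqref{eq:lowerPi} below give
\[
1-\Delta\ge cM_*/n\ge cn^{-1}(1-s+sd_+/\bar d)^{-n/2}.
\]
This is exponentially larger, because $s$ stays away from $1$ by~\eqref{eq:s}.
\end{remark}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:order}}
By~\eqref{eq:DMR}, \eqref{eq:tau} and~\eqref{eq:tauG}, which hold for all generators,
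\begin{equation}\label{eq:angular}
\Delta\ge\tau\asymp\min\{1,\delta\}.
\end{equation}
This proves the first claim for $\delta\ge1$. If $\delta=0$, then $\Delta=\rho$. So assume $0<\delta\le1$ and put $\eta=\delta/n$. Then all $\lambda_i$ lie in $[1/e,e]$, and $|H|\le1$.

Write $\Lambda^{-1}=\mu I+A$ with $\tr A=0$. Since $\sum_i\ln\lambda_i=0$ and $0\le e^x-1-x\le x^2$ on $[-1,1]$, we have $0\le\mu-1\le\delta^2/n$. Also
\[
S:=\tr A^2=\frac1{2n}\sum_{i,j}(\lambda_i^{-1}-\lambda_j^{-1})^2\asymp\frac1{2n}\sum_{i,j}(\ln\lambda_i-\ln\lambda_j)^2=\delta^2.
\]
For any symmetric matrix $K$,
\begin{equation}\label{eq:sphere}
\E(\theta^\top K\theta)^2=\frac{(\tr K)^2+2\tr K^2}{n(n+2)}.
\end{equation}
It follows that $\E|H|\le e\,\E|\mu-1+\theta^\top A\theta|\lesssim\eta$.

Let $F(x)=\TV(p_1,p_2(\cdot+x))$ and $N(h)=\TV(p_2,p_2(\cdot+h))$. The triangle inequality and~\eqref{eq:polar} give
\begin{equation}\label{eq:triangle}
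|\Delta-\E F(H)|\le\tau,\qquad|F(x)-\rho|\le N(x),\qquad N(h)\le F(x)+F(x+h).
\end{equation}
The function $N$ is even and subadditive, so $\omega(kx)\le(1+k)\omega(x)$ for all $k,x\ge0$. Therefore
\[
|\Delta-\rho|\le\tau+(1+\E|H|/\eta)\,\omega(\eta)\le\tau+C\omega(\eta).
\]
In view of~\eqref{eq:angular}, the first claim will follow once we show that $\omega(\eta)\lesssim\Delta$.

For this we sample $\theta$ from a random great circle. Let $(u,v)$ be a uniformly distributed orthonormal pair, let $\psi$ be an independent uniform angle, and take $\theta=u\cos\psi+v\sin\psi$. Then
\[
e^H=\alpha_0+\alpha\cos(2\psi-\psi_0),\qquad\alpha\ge|u^\top Av|,
\]
where $\alpha_0,\alpha,\psi_0$ depend only on $(u,v)$. Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$. Hence, by~\eqref{eq:sphere},
\begin{align*}
\E(u^\top Av)^2&=\frac{\E|Au|^2-\E(u^\top Au)^2}{n-1}=\frac S{(n-1)(n+2)}\asymp\eta^2,\\
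\E(u^\top Av)^4&\le\frac{3\,\E|Au|^4}{n^2-1}\le\frac{9S^2}{(n^2-1)n(n+2)}\le9\big(\E(u^\top Av)^2\big)^2.
\end{align*}
The Paley--Zygmund inequality gives $\PP\{\alpha\ge c\eta\}\ge1/36$ for an absolute constant $c>0$.

Fix $(u,v)$ with $\alpha>0$. Then $H$ ranges over an interval $\mathcal I\subset[-1,1]$ of length at least $2\alpha/e$, and its density there is
\[
\frac{e^x}{\pi\sqrt{\alpha^2-(e^x-\alpha_0)^2}}\ge\frac1{e\pi\alpha}.
\]
Let $0\le h\le\alpha/e$. Integrating the last inequality of~\eqref{eq:triangle} over $\{x:x\in\mathcal I,\ x+h\in\mathcal I\}$ gives $(\alpha/e)N(h)\le2\int_{\mathcal I}F$. Consequently
\[
\E[F(H)\mid u,v]\ge\frac{\omega(\alpha/e)}{2\pi e^2}.
\]
Averaging over $(u,v)$, we obtain $\omega(\eta)\lesssim\omega(c\eta/e)\lesssim\E F(H)\le\Delta+\tau\le2\Delta$. This proves the first claim.

If $g_2$ is nonincreasing and $h\ge0$, the density of $\El(g_2,e^hI)$ is at least $e^{-nh/2}$ times that of $\El(g_2,I)$. Thus $N(h)\le nh/2$ and $\omega(\delta/n)\le\delta/2$. If $g_1$ is nonincreasing, exchange the two laws. This replaces $D$ with $D^{-1}$ and leaves $\Delta$, $\rho$ and $\delta$ unchanged. \qed

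\subsection{Proof of Theorem~\ref{thm:main}}
For $a>0$ let $\xi_a=\sqrt a\,\ln(\chi^2_{2a}/(2a))$. Its density is $\varphi_a=k_ae^{-U_a}$, where
\[
U_a(x)=a\big(e^{x/\sqrt a}-1-x/\sqrt a\big),\qquad k_a=\frac{a^{a-1/2}e^{-a}}{\Gamma(a)}.
\]
Stirling's bounds~\cite[(5.6.1)]{NIST} state that $e^{-1/(12a)}<\sqrt{2\pi}\,k_a<1$ for all $a>0$.

\begin{lemma}\label{lem:gamma}
For $a\ge1$, $x\in\R$ and $j=0,1,2$,
\[
U_a(x)\ge|x|-1,\qquad|\varphi_a^{(j)}(x)-\varphi^{(j)}(x)|\lesssim a^{-1/2}e^{-|x|/2}.
\]
\end{lemma}

\begin{proof}
For $h\in[0,1]$ let $U=U(h,x)=x^2\int_0^1(1-t)e^{htx}dt$. Then $U(a^{-1/2},x)=U_a(x)$ and $U(0,x)=x^2/2$. We have $U\ge x^2/2$ for $x\ge0$, and $U\ge e^x-1-x$ for $x<0$. In both cases $U\ge|x|-1$.

Each partial derivative of $U$ of order at most three is bounded by a polynomial in $|x|$ times $\max(1,e^{hx})$. Since $e^{hx}=1+hx+h^2U$ and $|x|\le U+1$, it is bounded by a polynomial in $U$. Hence $|\partial_h\partial_x^je^{-U}|\lesssim e^{-U/2}\lesssim e^{-|x|/2}$. Integrate over $h\in[0,a^{-1/2}]$ and use the bounds on $k_a$.
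\end{proof}

From now on $a=n/2$ and $b=\nu/2$, so that $r=a/b$. The squared norm of a Student vector has the law of $\chi_n^2/(\chi_\nu^2/\nu)$, with independent numerator and denominator. The substitution $x=\sqrt a\,(t-\ln n)$ therefore turns $p_1$ and $p_2$ into
\[
p(x)=\E\,\varphi_a(x+\sqrt r\,\xi_b),\qquad q(x)=\varphi_a(x-m).
\]
If $r\le1$, then $b\ge a\ge1$. Lemma~\ref{lem:gamma} then gives $\sqrt r\,|\E\xi_b|\lesssim\sqrt{r/b}=r/\sqrt a$ and $\E\xi_b^2\lesssim1$. By Taylor's formula, for smooth $f$,
\begin{equation}\label{eq:taylor}
\|\E f(\cdot+\sqrt r\,\xi_b)-f\|_1\lesssim r\,(\|f'\|_1+\|f''\|_1)\qquad(r\le1).
\end{equation}

\emph{Proof of the first claim.} By~\eqref{eq:taylor} and Lemma~\ref{lem:gamma},
\begin{equation}\label{eq:radialupper}
\TV(p,\varphi_a)\lesssim\min\{1,r\},\qquad\TV(q,\varphi_a)\lesssim\min\{1,|m|\}.
\end{equation}
For lower bounds we use characteristic functions, which differ by at most twice the TVD. For $c>0$ we have (see~\cite[(5.8.3)]{NIST} for the product)
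\[
\Big|\frac{\Gamma(c+iv)}{\Gamma(c)}\Big|^2=\prod_{j\ge0}\Big(1+\frac{v^2}{(c+j)^2}\Big)^{-1},\qquad\frac1c\le\sum_{j\ge0}\frac1{(c+j)^2}\le\frac1c+\frac1{c^2}.
\]
Thus $|\E e^{iu\xi_a}|\ge1/e$ for $|u|\le1$, and $|\E e^{i\sqrt r\xi_b}|\le(1+r)^{-1/2}$. Evaluating at $u=1$ and at $u=\min\{1,1/|m|\}$, respectively, we get
\[
2\rho\ge e^{-1}\big(1-(1+r)^{-1/2}\big)\gtrsim\min\{1,r\},\qquad
2\TV(q,\varphi_a)\ge e^{-1}|e^{ium}-1|\gtrsim\min\{1,|m|\}.
\]
The first inequality and~\eqref{eq:radialupper} give $\TV(q,\varphi_a)\le\rho+\TV(p,\varphi_a)\lesssim\rho$. Altogether, $\rho\asymp\min\{1,|m|+r\}$. The claim now follows from Theorem~\ref{thm:order} and the identity $\sum_i\ln^2d_i=\delta^2+2m^2$.
\smallskip

\emph{Proof of the second claim.} Let $\tilde p,\tilde q$ be the densities of $\No(0,1+r),\No(m,1)$. Passing to marginals and using the one-dimensional bound~\cite[Theorem~1.3]{DMR}, we have
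\begin{equation}\label{eq:Tlower}
T\ge G,\qquad T\ge\TV(\tilde p,\tilde q)\ge\tfrac1{200}\min\{1,\max(r,|m|)\}.
\end{equation}
Theorem~\ref{thm:split} gives $|\Delta-\Delta_\otimes|\le2\varepsilon_nT$. It remains to compare
\[
\Delta_\otimes=\tfrac12\|\gamma_1\otimes p-\gamma_2\otimes q\|_1\quad\text{with}\quad T=\tfrac12\|\gamma_1\otimes\tilde p-\gamma_2\otimes\tilde q\|_1.
\]
Put $f=\varphi_a-\varphi$. By Lemma~\ref{lem:gamma}, the norms $\|f\|_\infty$, $\|f\|_1$, $\|f'\|_1$ and $\|f''\|_1$ are all $O(n^{-1/2})$.

Suppose first that $r\le1$. We have
\[
p-\tilde p-f=\big(\E f(\cdot+\sqrt r\,\xi_b)-f\big)+\int\big(\varphi(\cdot+\sqrt r\,v)-\varphi\big)\,(\varphi_b-\varphi)(v)\,dv.
\]
The first term has $L^1$ norm $O(r/\sqrt n)$ by~\eqref{eq:taylor}. The second has norm at most
\[
\sqrt r\,\|\varphi'\|_1\int|v|\,|\varphi_b(v)-\varphi(v)|\,dv\lesssim\sqrt{r/b}=r/\sqrt a.
\]
Also, $q-\tilde q-f=f(\cdot-m)-f$ has norm $O(\min\{1,|m|\}/\sqrt n)$. Therefore, by~\eqref{eq:Tlower},
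\begin{align*}
2|\Delta_\otimes-T|&\le\|p-\tilde p-f\|_1+\|q-\tilde q-f\|_1+\|\gamma_1-\gamma_2\|_1\|f\|_1\\
&\lesssim\frac{r+\min\{1,|m|\}+G}{\sqrt n}\lesssim\frac T{\sqrt n}.
\end{align*}

Suppose now that $r>1$, so that $T\ge1/200$. The estimate $\|\varphi_b-\varphi\|_\infty\lesssim b^{-1/2}$ holds for all $b>0$, by Lemma~\ref{lem:gamma} if $b\ge1$ and by $k_b<1$ otherwise. Hence
\[
\|p-\tilde p\|_\infty\le\|f\|_\infty+r^{-1/2}\|\varphi_b-\varphi\|_\infty\lesssim n^{-1/2}.
\]
Replacing $q$ with $\tilde q$ changes $\Delta_\otimes$ by at most $\|f\|_1$. Next,
\[
\big|\min\{\gamma_1\otimes p,\gamma_2\otimes\tilde q\}-\min\{\gamma_1\otimes\tilde p,\gamma_2\otimes\tilde q\}\big|\le\min\{\gamma_1\otimes|p-\tilde p|,\ \gamma_2\otimes\tilde q\}.
\]
Integrate the first entry of the last minimum over $|x-m|\le\sqrt{\ln n}$, and the second over the complement. The results are $O(\sqrt{\ln n/n})$ and $O(n^{-1/2})$. Thus $|\Delta_\otimes-T|\lesssim T\sqrt{\ln n/n}$. \qed

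\subsection{Proof of Theorem~\ref{thm:overlap}}
In this subsection and the next, $n$ is large and constants may depend on $\nu$ and $d_\pm$. Let $\Pi$ be the probability in the theorem. Put $\kappa=d_+/d_-$, so that $\lambda_i\in[1/\kappa,\kappa]$.
\smallskip

\emph{Step 1: the minimizer.} The function $\ln M$ vanishes at $0$ and $1$. Its second derivative is $\frac12\sum_i(\lambda_i-1)^2/(1-z+z\lambda_i)^2$. If $\Lambda\ne I$, this is positive and varies by a factor of at most $\kappa^2$ on $[0,1]$. So $s$ is an interior point, and Taylor's formula at $s$, evaluated at $0$ and $1$, gives
\begin{equation}\label{eq:s}
1/\kappa\le s/(1-s)\le\kappa.
\end{equation}
This also holds if $\Lambda=I$. Put $w_i=(1-s+s\lambda_i)^{-1}=1-s\beta_i$ and $\pi_i=s\lambda_iw_i=1-(1-s)w_i\in(0,1)$. Then $w_i\le\kappa$ and $|\beta_i|\le\kappa$. The equation $M'(s)=0$ gives
\[
\sum_i\beta_i=0,\qquad\sum_iw_i=n,\qquad\sum_i\pi_i=ns.
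\]

\emph{Step 2: tail bounds.} Take $\theta=Z/|Z|$ and $\xi'=\sqrt a\,\ln(|Z|^2/n)$. They are independent, and $\xi'$ has density $\varphi_a$. Define
\[
L=a\ln(\theta^\top\Lambda\theta),\qquad L'=\frac12\sum_i(\lambda_i-1)Z_i^2=e^{\xi'/\sqrt a}\,a\,(e^{L/a}-1).
\]
We claim that
\begin{equation}\label{eq:tails}
\PP\{L\le x\}\le M_*e^{sx},\qquad\PP\{L'\le x\}\le M_*e^{sx}\qquad(x\in\R).
\end{equation}
The second bound is Markov's inequality, since $\E e^{-sL'}=M_*$. For the first, let $v=e^{x/a}$. Markov's inequality and the weighted AM--GM inequality give
\begin{align*}
\PP\{L\le x\}&=\PP\Big\{\sum_i(\lambda_i/v-1)Z_i^2\le0\Big\}\le\prod_i(1-s+s\lambda_i/v)^{-1/2}\\
&=M_*\prod_i(1-\pi_i+\pi_i/v)^{-1/2}\le M_*\prod_iv^{\pi_i/2}=M_*e^{sx}.
\end{align*}

\emph{Step 3: two representations.} Let $R=ne^{\xi_a/\sqrt a}$ be independent of $Z$. Then $Y=\sqrt R\,D^{1/2}\theta$ has law $\No(0,D)$. At the point $Y$, the quantities in~\eqref{eq:polar} are
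\[
t=\ln(\bar dR)+L/a,\qquad H=-L/a,\qquad W=e^L,\qquad p_2(t+H)=\sqrt a\,\varphi_a(\xi_a).
\]
Since $1-\Delta=\E\min\{1,p_1(t)/(Wp_2(t+H))\}$, with the ratio evaluated at $Y$, integration over $\xi_a$ gives
\begin{equation}\label{eq:rep1}
1-\Delta=\E\int_\R\min\Big\{\varphi_a(x),\ \frac{e^{-L}}{\sqrt a}\,p_1\Big(\ln(n\bar d)+\frac x{\sqrt a}+\frac La\Big)\Big\}\,dx.
\end{equation}
Next, write $\chi_3^2$ as the sum of $\chi_2^2$ and an independent squared standard normal variable. We have $\PP\{\chi_2^2>v\}=\min\{1,e^{-v/2}\}$ and $e^{-y/2}/\sqrt{2\pi}=p_0/\sqrt a$. Hence
\begin{equation}\label{eq:rep2}
\Pi=\E\int_\R\min\Big\{\varphi(x),\ \frac{e^{-L'}}{\sqrt a}\,p_0\Big\}\,dx.
\end{equation}

The density $p_1$ is bounded uniformly in $n$, being a convolution with the density of $-\ln(\chi^2_\nu/\nu)$. Uniformly for $v$ in a compact set,
\begin{equation}\label{eq:p1}
\begin{aligned}
p_1(\ln n+v)&=\frac{\Gamma(a+b)}{\Gamma(a)\,a^b}\,\frac{(be^{-v})^b}{\Gamma(b)}\Big(1+\frac{be^{-v}}a\Big)^{-a-b}\\
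&=\big(1+O(1/n)\big)\frac{(be^{-v})^b\exp(-be^{-v})}{\Gamma(b)}.
\end{aligned}
\end{equation}
At $v=\ln\bar d$ the last fraction equals $p_0$, and $p_0\asymp1$.
\smallskip

\emph{Step 4: a lower bound on $\Pi$.} Let $d\PP_*=M_*^{-1}e^{-sL'}d\PP$. Under $\PP_*$ the $Z_i$ are independent $\No(0,w_i)$ variables. So $L'$ is a sum of independent terms with laws $\frac12\beta_i\chi_1^2$. It has mean zero and variance $\varsigma^2=B^2/2\lesssim n$.

Let $K_0$ be a constant. If $\varsigma\le K_0/2$, Chebyshev's inequality gives $\PP_*\{|L'|\le K_0\}\ge3/4$. If $\varsigma>K_0/2$, the Berry--Esseen inequality and $|\beta_i|\le\kappa$ give
\[
\PP_*\{|L'|\le K_0\}\ge\big(2\varphi(2)K_0-C\kappa\big)/\varsigma,
\]
with $C$ absolute. Fix $K_0$ so that the numerator is at least one. In both cases $\PP\{|L'|\le K_0\}\gtrsim M_*/\sqrt n$. On this event the inner integral in~\eqref{eq:rep2} is at least $c/\sqrt n$. Thus
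\begin{equation}\label{eq:lowerPi}
\Pi\gtrsim M_*/n.
\end{equation}

\emph{Step 5: truncation.} Let $\ell=K\ln n$, with a constant $K$ to be chosen. Consider the set of pairs $(x,Z)$
\[
\mathcal G=\big\{|L|\le\ell,\ |\xi'|\le3\sqrt\ell,\ |x|\le3\sqrt\ell\big\}.
\]
We show that its complement contributes $O(M_*e^{-c\ell})$ to each of~\eqref{eq:rep1} and~\eqref{eq:rep2}, with $c>0$ independent of $K$.

For large $n$ we have $U_a(\pm3\sqrt\ell)\ge4\ell$, and $U_a$ is monotone on each half-line. By Lemma~\ref{lem:gamma}, the mass of $\varphi_a$ outside $[-3\sqrt\ell,3\sqrt\ell]$ is therefore at most $e^{-2\ell}\int e^{-U_a/2}\lesssim e^{-2\ell}$. The same bound holds for $\varphi$. As $\xi'$ and $L$ are independent, the part of the complement where $|L|\le\ell$ contributes at most $Ce^{-2\ell}\,\PP\{L\le\ell\}\lesssim M_*e^{-\ell}$.

It remains to treat $|L|>\ell$. Put $s'=(1+s)/2$. Both $\varphi_a$ and $\varphi$ are $O(e^{-|x|})$, and $\min\{u,v\}\le u^{1-s'}v^{s'}$. So the inner integrals in~\eqref{eq:rep1} and~\eqref{eq:rep2} are $O(\min\{1,e^{-s'X}\})$, with $X=L$ and $X=L'$ respectively. For either choice, \eqref{eq:tails} and~\eqref{eq:s} give
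\begin{equation}\label{eq:far}
\E\big[\min\{1,e^{-s'X}\};\,|X|>\ell/2\big]\le M_*e^{-s\ell/2}+M_*\sum_{j\ge0}e^{s-(s'-s)(\ell/2+j)}\lesssim M_*e^{-c\ell}.
\end{equation}
This settles~\eqref{eq:rep1}. In~\eqref{eq:rep2}, the event $\{L<-\ell\}$ is covered by~\eqref{eq:tails}, and $\{L'>\ell/2\}$ by~\eqref{eq:far}. On the remaining event $\{L>\ell,\ L'\le\ell/2\}$ we have $|Z|^2\le n/2$, because $L'\ge L|Z|^2/n$. With $u=1/(4\kappa^2)$,
\[
\PP_*\{|Z|^2\le n/2\}\le e^{un/2}\prod_i(1+2uw_i)^{-1/2}\le e^{-un/2+u^2\kappa^2n}=e^{-n/(16\kappa^2)}.
\]
The remaining event thus has probability at most $M_*e^{\ell/2-n/(16\kappa^2)}$, which is below $M_*e^{-\ell}$ for large $n$.

Now choose $K=2/c$. By~\eqref{eq:lowerPi}, the discarded parts of both integrals are $O(\Pi/n)$.
\smallskip

\emph{Step 6: comparison.} Put $\eta_n=\ell^{3/2}/\sqrt n$. Uniformly on $\mathcal G$, the formulas for $\varphi_a$ and $L'$, together with~\eqref{eq:p1}, give
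\[
\frac{\varphi_a(x)}{\varphi(x)}=1+O(\eta_n),\qquad L'=L+O(\eta_n),\qquad p_1\Big(\ln(n\bar d)+\frac x{\sqrt a}+\frac La\Big)=p_0\big(1+O(\eta_n)\big).
\]
So the ratio of the integrands in~\eqref{eq:rep1} and~\eqref{eq:rep2} is $1+O(\eta_n)$ on $\mathcal G$. With Step~5, this gives $1-\Delta=(1+O(\eta_n))\,\Pi$. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}
If $\delta=0$, then $\Pi=\PP\{\chi_3^2>y\}\sim\sqrt{2y/\pi}\,e^{-y/2}$. Since $y\sim\ln n$, this is the first claim.

For the second claim, note that the moment generating function of $\chi_3^2/2-L'$ is $(1-z)^{-3/2}M(z)$. Laplace inversion along the line $z=s+iu$ gives
\[
\Pi=\frac{M_*e^{-sy/2}}{2\pi}\int_\R\frac{e^{-iuy/2}}{(s+iu)(1-s-iu)^{3/2}}\prod_{j=1}^n(1+iu\beta_j)^{-1/2}\,du.
\]
Substitute $u=v/B$. Since $B\asymp\delta$, we have $B\to\infty$ and $y/B\to0$. As $\sum_j\beta_j=0$ and $|\beta_j|\le\kappa$, the product tends to $e^{-v^2/4}$ for each $v$. Once $\max_j\beta_j^2\le B^2/4$, concavity of the logarithm shows that its modulus satisfies
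\[
\prod_{j=1}^n(1+v^2\beta_j^2/B^2)^{-1/4}\le(1+v^2/4)^{-1}.
\]
By~\eqref{eq:s} and dominated convergence, the integral is equivalent to $2\sqrt\pi\,\big(s(1-s)^{3/2}B\big)^{-1}$. Finally, $e^{-y}=4\pi p_0^2/n$. \qed

\end{document}
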